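# The Long-Run Distribution of the Gradient in Approximate Policy-Space Optimization of Markov Reward Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marbach and Tsitsiklis introduced two simulation-based methods for maximizing the average reward of a parametrized Markov chain, in which variance is traded for bias by truncation or by discounting. They proved that if the bias is at most $D$, then the limit inferior of the gradient norm is at most $D$. For the same algorithms, under the same assumptions, we characterize the possible long-run distributions of the gradient norm. The answer depends on $\kappa=DL/\eta$, where $\eta$ is the gain of the running estimate of the average reward and $L$ bounds the sensitivity of the update to that estimate. For every $\kappa$ and every $\epsilon>0$, the gradient norm is below $D+\epsilon$ for a positive fraction of the time. If $\kappa\le1$, its time average is asymptotically at most $2D/(1+\sqrt{1-\kappa^2})$, and this constant is the best possible. If $\kappa>1$, every compactly supported distribution can be approximated, and no bound on the time average in terms of $D$, $L$ and $\eta$ exists.

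**Keywords:** Markov reward processes, biased gradient estimates, stochastic approximation, occupation measures.

## 1 Introduction

We study the optimization of the average reward $\lambda(\theta)$ of a finite Markov chain whose transition probabilities and rewards depend on a vector $\theta\in\Re^K$. The method of [MT01] estimates $\nabla\lambda(\theta)$ from one renewal cycle at a time. It centers the rewards with a running estimate $\tilde\lambda$ of $\lambda(\theta)$, whose step size is $\eta$ times that of $\theta$. Since long cycles give noisy estimates, Marbach and Tsitsiklis [MT03] proposed truncating or discounting the sums of rewards. Their main result (Proposition 5 and Section 5.3 there) is that, with probability 1,

$$\liminf_{m\to\infty}\|\nabla\lambda(\theta_m)\|\le D, \tag{1}$$

where $D$ bounds the resulting bias.

Inequality (1) leaves open how often the gradient is small, and how large it is at a typical iterate. The difficulty is that the update has a second error, of size up to $L|\lambda(\theta)-\tilde\lambda|$. This error vanishes asymptotically when $D=0$. When $D>0$, the bias can keep $\theta$ moving, the estimate $\tilde\lambda$ then lags behind, and the lag moves $\theta$ further.

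We determine how much this feedback can do. We give three conditions satisfied by every limit of the empirical distribution of $(\lambda(\theta_m)-\tilde\lambda_m,\|\nabla\lambda(\theta_m)\|)$. We then show that every distribution satisfying them is reproduced, to any accuracy, by a process with eleven states and one parameter. With $\kappa=DL/\eta$, and with time measured on the scale of the step sizes, our results include the following.

* For every $\eta$ and every $\epsilon>0$, the iterates with $\|\nabla\lambda(\theta_m)\|<D+\epsilon$ occupy a positive fraction of the time. This contains (1).
* If $\kappa\le1$, the time average of $\|\nabla\lambda(\theta_m)\|$ is asymptotically at most
$$\frac{2D}{1+\sqrt{1-\kappa^2}}\le 2D.$$
The left-hand side is optimal for each $\kappa$. The time average of any higher power has no bound in terms of $D,L,\eta$.
* If $\kappa>1$, the gradient can exceed any given multiple of $D$ for all but an arbitrarily small fraction of the time.

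Thus (1) holds for every gain, but $\eta\ge DL$ is exactly the condition under which $D$ also controls a typical iterate.

We comment next on related work. The closest later result is due to Tadić and Doucet [TD17]. For gradient search with asymptotic bias $D$, they bound the limit superior of the gradient norm by $CD^{(p-K)/(2(p-1))}$ for objectives with $p>K$ derivatives, and by $CD^{1/2}$ for analytic objectives. These bounds hold when the iterates stay in a compact set, and $C$ depends on that set and on the objective. See also [RB18, BLMP24]. Our bounds concern time averages. They are linear in $D$ with an exact constant, need two derivatives, and allow unbounded iterates.

Mean-square bounds for biased methods appear in [KMMW19, AS20]. Like [TD17], these works take control of the total error in the update as a hypothesis, whereas here that error is produced in part by the dynamics. Analyses of actor-critic methods control such feedback through a sufficient condition on the ratio of the step sizes [OG23, CZ23], or through an inner estimation loop [GA25]. We know of no earlier exact threshold or exact constant for it.

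Several of our tools are borrowed. The drift inequality for $\lambda(\theta)-\tilde\lambda$ comes from [MT01, MT03]. Empirical measures of stochastic approximations are studied in [BS00], and convergence to an attractor with positive probability in [Ben99]. Describing long-run averages by linear constraints on occupation measures, and realizing them by rapid switching, are standard ideas in optimal control; see [GR06].

Sections 2 and 3 describe the model and the algorithms. Section 4 states the characterization, and Section 5 derives the bounds. The longer proofs are in the appendices.

## 2 Formulation

Let $\{i_n\}$ be a Markov chain on a finite set $S$, with transition probabilities $P_{ij}(\theta)$ and one-stage rewards $g_i(\theta)$. Let $\gamma_m$ be deterministic step sizes. The following assumptions are those of [MT03], and they are in force throughout.

**Assumption 1 (Recurrence)** *All matrices in the closure of $\{P(\theta):\theta\in\Re^K\}$ are aperiodic, and they have a common recurrent state $i^*$, which is reached from every state.*

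**Assumption 2 (Regularity)** *The functions $P_{ij}$ and $g_i$ are twice differentiable, and are bounded together with their first two derivatives. There are bounded functions $L_{ij}$ with $\nabla P_{ij}=P_{ij}L_{ij}$.*

**Assumption 3 (Step Size)** *We have $\gamma_m\ge0$, $\sum_m\gamma_m=\infty$ and $\sum_m\gamma_m^2<\infty$.*

Write $\pi(\theta)$ for the stationary distribution, $\lambda(\theta)=\sum_i\pi_i(\theta)g_i(\theta)$ for the average reward, and $T$ for the return time to $i^*$. Put $R=\sup_{i,\theta}|g_i(\theta)|$.

We use Lemma 1 of [MT03], which is proved in [MT01]. It states that $\lambda(\theta)$ and $E_\theta[T]$ are bounded with bounded first and second derivatives, and that each moment of $T$ is bounded uniformly in $\theta$. Taking an indicator as the reward gives the same smoothness for $\pi_i(\theta)$.

## 3 Background

### 3.1 The Algorithms

Let $t_m$ be the time of the $m$th visit to $i^*$. From $t_m$ to $t_{m+1}$ the chain runs with parameter $\theta_m$, after which

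$$\theta_{m+1}=\theta_m+\gamma_mF_m,\qquad \tilde\lambda_{m+1}=\tilde\lambda_m+\eta\gamma_m\sum_{n=t_m}^{t_{m+1}-1}\big(g_{i_n}(\theta_m)-\tilde\lambda_m\big).$$

Here $\eta>0$ and

$$F_m=\sum_{n=t_m}^{t_{m+1}-1}\big(\tilde v_nL_{i_{n-1}i_n}+\nabla g_{i_n}(\theta_m)\big).$$

Each $L_{i_{n-1}i_n}$ is evaluated at the parameter that generated the transition. There are two choices of $\tilde v_n$.

* *Truncation.* Fix a set $S^*\ni i^*$. Put $\tilde v_{t_m}=0$. For $n>t_m$, put $\tilde v_n=\sum_{k=n}^{\hat n-1}(g_{i_k}(\theta_m)-\tilde\lambda_m)$, where $\hat n=\min\{k>n:i_k\in S^*\}$.
* *Discounting.* Fix $\alpha\in(0,1)$ and put $\tilde v_n=\sum_{k=n}^{t_{m+1}-1}\alpha^{k-n}(g_{i_k}(\theta_m)-\tilde\lambda_m)$.

These are the algorithms of Sections 4.3 and 5.3 of [MT03]. Every result below holds for both.

### 3.2 The Mean Update Direction

Set

$$u=\lambda(\theta)-\tilde\lambda,\qquad x=\|\nabla\lambda(\theta)\|.$$

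By Propositions 3 and 6 of [MT03], when $\theta$ and $\tilde\lambda$ are held fixed,

$$E_\theta[F_m]=E_\theta[T]\big(\nabla\lambda(\theta)+\sigma(\theta)+u\,G(\theta)\big), \tag{2}$$

where $\sigma$ and $G$ are bounded. Our $G$ is the function so named there, divided by $E_\theta[T]$. Fix $D,L>0$ such that

$$\|\sigma(\theta)\|\le D,\qquad \|G(\theta)\|\le L\qquad\text{for all }\theta, \tag{3}$$

and let $\kappa=DL/\eta$.

For a function $V$ of $r=(\theta,\tilde\lambda)$, define its drift by

$$\mathcal AV=\nabla_\theta V\cdot(\nabla\lambda+\sigma+uG)+\eta u\,\frac{\partial V}{\partial\tilde\lambda}.$$

On this time scale the $m$th update lasts $\tau_m=\gamma_mE_{\theta_m}[T]$. We call $V$ a *test function* if, on every strip $\{|\tilde\lambda|\le M\}$, it is bounded and its gradient is bounded and Lipschitz. The following is a version of Lemma 3 of [MT03]. A proof is included in Appendix A.

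**Lemma 1** *With probability 1, $\limsup_m|\tilde\lambda_m|\le R$. For each test function $V$, with probability 1,*
$$\sup_n\Big|\sum_{m<n}\tau_m\,\mathcal AV(\theta_m,\tilde\lambda_m)\Big|<\infty.$$

Introduce

$$b(u)=D+L|u|,\qquad q(u,x)=x^2-xb(u)-\eta u,\qquad \Delta(u)=b(u)^2+4\eta u.$$

From (3) we obtain

$$\mathcal A\tilde\lambda=\eta u,\qquad |\mathcal Au-x^2+\eta u|\le xb(u), \tag{4}$$

and hence

$$\mathcal Au\ \ge\ q(u,x)=\Big(x-\frac{b(u)}2\Big)^2-\frac{\Delta(u)}4. \tag{5}$$

If $\kappa>1$, then $\Delta$ is positive everywhere. If $\kappa\le1$, then for $u\le0$ we have $\Delta(u)=L^2(u+u_1)(u+u_2)$, where

$$u_1=\frac{D^2}{\eta(1+\sqrt{1-\kappa})^2}\ \le\ \frac{D^2}{\eta}\ \le\ u_2=\frac{D^2(1+\sqrt{1-\kappa})^2}{\eta\kappa^2}. \tag{6}$$

In that case the drift of $u$ is nonnegative on $[-u_2,-u_1]$, whatever the gradient. This barrier is the source of the threshold $\kappa=1$.

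## 4 The Long-Run Behavior of the Algorithms

Let $u_m,x_m$ be the values of $u,x$ at the $m$th iterate. Define the empirical distribution

$$\nu_n=\frac{\sum_{m<n}\tau_m\,\delta_{(u_m,x_m)}}{\sum_{m<n}\tau_m}.$$

Time averages and fractions of time always refer to $\nu_n$. By Lemma 1, along almost every path these measures have a common compact support.

### 4.1 Necessary Conditions

A compactly supported probability distribution of $(u,x)\in\Re\times[0,\infty)$ is called *admissible* if

* **(A1)** $E[u]=0$;
* **(A2)** $\big|E[x^2\mid u]-\eta u\big|\le b(u)\,E[x\mid u]$ almost surely;
* **(A3)** in the case $\kappa\le1$, $u\ge-u_1$ almost surely.

**Proposition 1** *Let Assumptions 1–3 and the bounds (3) hold, and let $\eta>0$ be arbitrary.*

*(a) For each $\epsilon>0$ there is a deterministic $\rho>0$ such that, with probability 1,*
$$\liminf_{n\to\infty}\nu_n\{x<D+\epsilon\}\ge\rho.$$

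*(b) With probability 1, every weak limit point of $\{\nu_n\}$ is admissible.*

The proof is in Appendix A. Since $\sum_m\tau_m=\infty$, part (a) implies (1).

### 4.2 A Converse

The next result shows that the list (A1)–(A3) is complete.

**Proposition 2** *Fix $D,L,\eta>0$, and choose either truncation or discounting with a given $\alpha\in(0,1)$. Let $\nu$ be admissible, let $h$ be a continuous function of $(u,x)$ with values in a Euclidean space, and let $\delta>0$.*

*There exist an eleven-state process with $K=1$ (with a set $S^*$, in the case of truncation) satisfying Assumptions 1–2 and (3), an initial point, and a number $\Gamma>0$ with the following property. For all step sizes satisfying Assumption 3 and $\sum_m\gamma_m^2\le\Gamma$, with probability at least $1-\delta$ the averages $\int h\,d\nu_n$ converge, and*
$$\Big\|\lim_{n\to\infty}\int h\,d\nu_n-\int h\,d\nu\Big\|\le\delta.$$

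The proof is in Appendix B. The processes constructed there have rewards that depend on $\theta$, and their iterates are unbounded, as the assumptions permit. Their regularity constants depend on $\nu$, $h$ and $\delta$. Optimality statements below therefore concern bounds that, like (1), do not involve those constants.

Together, the two propositions show that the best almost sure bound on the time average of a continuous scalar function $h(u,x)$ is the supremum of $E[h]$ over admissible distributions.

## 5 Bounds on the Gradient

### 5.1 The Average Gradient Norm

**Proposition 3** *Let Assumptions 1–3 and the bounds (3) hold. Suppose that $\kappa\le1$, and put*
$$c=\frac{2}{1+\sqrt{1-\kappa^2}}.$$

*(a) With probability 1,*
$$\limsup_{n\to\infty}\frac{\sum_{m<n}\tau_m\|\nabla\lambda(\theta_m)\|}{\sum_{m<n}\tau_m}\le cD.$$

*(b) If $\kappa<1$, then with probability 1 the average in (a) is at most $cD+O\big(1/\sum_{m<n}\gamma_m\big)$.*

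*(c) For any $D,L,\eta>0$ with $\kappa\le1$, statement (a) becomes false if $c$ is replaced by a smaller number.*

**Proof:** The number $c$ lies in $[1,2]$ and solves $\kappa^2c^2-4c+4=0$. Define

$$X(u)=cD+\eta u/D,\qquad N(u)=2X(u)-b(u).$$

With $\xi=X(u)/D$ we have $b(u)=D(1+\kappa|\xi-c|)$ and $\eta u=D^2(\xi-c)$. Taking upper signs for $u\ge0$ and lower signs for $u\le0$, we get

$$\frac{q(u,X(u))}{D^2}=(1\mp\kappa)\xi^2-(2\mp\kappa c)\xi+c=\big(\sqrt{1\mp\kappa}\,\xi-\sqrt c\big)^2. \tag{7}$$

The last step uses $(2\mp\kappa c)^2=4c(1\mp\kappa)$ and $\kappa c\le2$. Expanding $q(u,\cdot)$ about $X(u)$ now gives

$$q(u,x)\ge N(u)\big(x-X(u)\big)+\big(x-X(u)\big)^2. \tag{8}$$

The function $N$ is increasing, because its slopes are $(\eta/D)(2\mp\kappa)$. Let $t=\sqrt{1-\kappa}$. Then $b(-u_1)=2D/(1+t)$ and $c=2/(1+t\sqrt{1+\kappa})\ge4/(2+3t)$, so

$$N(-u_1)=2D\Big(c-\frac{2+t}{(1+t)^2}\Big)\ge\frac{2Dt^2}{(2+3t)(1+t)^2}. \tag{9}$$

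Thus $N\ge0$ on $[-u_1,\infty)$, with strict inequality if $\kappa<1$.

(a) Under an admissible distribution, (A2) and Jensen's inequality give $q(u,E[x\mid u])\le0$. By (A3), (8) and (9), this forces $E[x\mid u]\le X(u)$. Then (A1) gives $E[x]\le cD$, and Proposition 1(b) applies.

(b) Choose $u_3\in(u_1,u_2)$ with $N(-u_3)>0$. Let $\Psi$ be a primitive of $1/N(\max\{u,-u_3\})$. Let $\chi$ be smooth and nondecreasing, equal to $-1$ on $(-\infty,-u_3]$ and to $0$ on $[-u_1,\infty)$. Consider the test functions

$$W=(\tilde\lambda+R+2)\chi(u),\qquad V=\tilde\lambda/D+\Psi(u)+MW,$$

where $M>0$. We work on the strip $|\tilde\lambda|\le R+1$, which eventually contains the iterates.

By (5), $\mathcal Au\ge0$ wherever $\chi'(u)\ne0$. Hence $\mathcal AW\ge\eta u\chi(u)\ge0$. For $u\ge-u_3$, (5) and (8) give

$$\mathcal AV\ge\eta u/D+x-X(u)=x-cD.$$

For $u<-u_3$ we have $\mathcal AW\ge\eta u_3$, while $x$ and the other terms of $\mathcal AV$ are bounded. So for large $M$ the inequality $\mathcal AV\ge x-cD$ holds on the whole strip. By Lemma 1, $\sum_{m<n}\tau_m(x_m-cD)$ is bounded above. Since $\tau_m\ge\gamma_m$, (b) follows.

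(c) Suppose first that $\kappa<1$. Put

$$\xi_\pm=\sqrt{\frac{c}{1\mp\kappa}}=\frac{2\mp\kappa c}{2(1\mp\kappa)},\qquad x_\pm=D\xi_\pm,\qquad u_\pm=\frac{D^2}{\eta}(\xi_\pm-c).$$

Since $1\le c=1+\kappa^2c^2/4\le1+\kappa^2$, we have $c(1-\kappa)<1<c(1+\kappa)$. Therefore $u_-<0<u_+$, and we can weight the two points $(u_\pm,x_\pm)$ so that (A1) holds. By (7), $q(u_\pm,x_\pm)=0$, which gives (A2).

By (5), $\Delta(u_-)\ge0$. Also, $c-\xi_-\le1$, this being equivalent to $c\le2$. Hence $|u_-|\le D^2/\eta<u_2$, and the factorization of $\Delta$ gives (A3).

The distribution is thus admissible, and $E[x]=E[X(u)]=cD$. Proposition 2 with $h=x$ proves the claim. For $\kappa=1$, apply this case with $L'<L$ in place of $L$, and let $L'\uparrow L$. □

**Example 1** For $\kappa=3/5$ we have $c=10/9$. The extremal behavior alternates between two phases. For two thirds of the time, $\tilde\lambda$ overestimates $\lambda(\theta)$, and the two errors push $\theta$ downhill against a gradient of norm $5D/6$. For the remaining third, $\tilde\lambda$ underestimates $\lambda(\theta)$, and they slow an ascent along a gradient of norm $5D/3$. The average is $10D/9$. In particular, the constant $D$ of (1) is not a valid bound for the time average.

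### 5.2 The Fraction of Time with a Small Gradient

When $\kappa\le1$, the constant in Proposition 1(a) can be chosen independently of the process.

**Proposition 4** *Let Assumptions 1–3 and the bounds (3) hold, with $\kappa\le1$. For every $a>1$, with probability 1,*
$$\liminf_{n\to\infty}\nu_n\{x<aD\}\ \ge\ \Big(1-\frac1{(2a-1)^2}\Big)\,\frac{a^2-a+1-\kappa a}{a^2-a+1+\kappa a}\ >\ 0.$$

**Proof:** The set $\{x<aD\}$ is open, so it suffices to bound its probability under an admissible distribution. Let $w=\eta u/D^2$. Then $w\ge-1$ and $E[w]=0$. Put

$$\varphi(w)=q(u,aD)/D^2=a(a-1)-\kappa a|w|-w.$$

If $\varphi(w)>0$, then $D\le b(u)<2aD$. Indeed, $b(u)<aD$ when $w\ge0$, and $b(u)\le2D$ when $-1\le w<0$. By (A2) and (5),

$$E\big[(x-b(u)/2)^2\mid u\big]\le\Delta(u)/4=(aD-b(u)/2)^2-D^2\varphi(w).$$

Markov's inequality therefore gives

$$P(x<aD\mid u)\ge\frac{\max\{\varphi(w),0\}}{(a-1/2)^2}.$$

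The function $\varphi$ is concave and vanishes at $w_a=a(a-1)/(1+\kappa a)$. Moreover, $\varphi(-1)=a^2-a+1-\kappa a\ge(a-1)^2>0$. Hence on $[-1,\infty)$,

$$\max\{\varphi(w),0\}\ge\varphi(-1)\,\frac{w_a-w}{w_a+1}.$$

Taking expectations gives the stated bound. □

### 5.3 Quantities that Cannot Be Bounded

**Proposition 5** *Fix $D,L,\eta>0$.*

*(a) If $\kappa>1$, every compactly supported probability distribution on $[0,\infty)$ is the $x$-marginal of an admissible distribution.*

*(b) For every $\kappa$ and every $p>1$, the moment $E[x^p]$ is unbounded over admissible distributions.*

**Proof:** (a) Given $x\le D$, take $u=0$. Given $x>D$, take $u=\pm x^2/(Lx-\eta)$ with equal probabilities. The denominator exceeds $LD-\eta>0$, so $u$ is bounded. Clearly $E[u]=0$. In the first case $x^2\le xb(0)$, and in the second

$$|x^2-\eta u|\le x^2+\eta|u|=Lx|u|\le xb(u).$$

Conditioning on $u$ gives (A2).

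(b) Fix $u_0>0$ so small that $\Delta>0$ on $[-u_0,0]$. For $U>0$, let $x_U$ be the positive root of $q(U,\cdot)$, so that $x_U\ge LU$. Put mass $u_0/(u_0+U)$ at $(U,x_U)$ and the remaining mass at $(-u_0,b(u_0)/2)$. This distribution is admissible, and $E[x^p]\ge(LU)^pu_0/(u_0+U)$, which tends to infinity with $U$. □

By Proposition 2, part (a) has the following meaning. If $\eta<DL$, then for any $M$ and $\delta>0$ there is a process on which, with probability at least $1-\delta$, the gradient norm exceeds $M$ for at least a fraction $1-\delta$ of the time.

Part (b) shows that, for any gain, neither the mean square nor the limit superior of the gradient norm can be bounded in terms of $D,L,\eta$. A mean-square bound does hold for $\kappa\le1$ if it may involve $B=\sup_\theta\|\nabla\lambda(\theta)\|$. Indeed, (A1) and (A3) give $E|u|\le2u_1$, and then (A1), (A2) and (6) give

$$E[x^2]\le E[xb(u)]\le(c+2LB/\eta)D^2.$$

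## 6 Conclusions

We have characterized, up to approximation, the long-run distributions of the gradient norm for the truncated and discounted algorithms of [MT03], without adding to their assumptions. The worst-case time average equals $2D/(1+\sqrt{1-\kappa^2})$ for $\kappa\le1$ and is infinite for $\kappa>1$. A moderate margin in the gain is enough: if $\eta\ge2DL$, the average is asymptotically below $1.08D$.

We have treated the algorithms that update at visits to $i^*$. The upper bounds use the recursion only through Lemma 1, so they extend to any variant for which that lemma holds.

## A Proofs of Lemma 1 and Proposition 1

**Proof of Lemma 1:** Let $T_m=t_{m+1}-t_m$ and $r_m=(\theta_m,\tilde\lambda_m)$. The sum $\sum_m\gamma_m^2T_m^4$ has finite expectation, so it is finite almost surely. In particular, $\eta\gamma_mT_m\le1$ eventually. From then on, $\tilde\lambda_{m+1}$ is a convex combination of $\tilde\lambda_m$ and a number in $[-R,R]$, the latter with weight $\eta\gamma_mT_m$. These weights have infinite sum, which proves the first claim.

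We have $\|r_{m+1}-r_m\|\le C\gamma_mT_m^2(1+|\tilde\lambda_m|)$. The Taylor remainders

$$V(r_{m+1})-V(r_m)-\nabla V(r_m)\cdot(r_{m+1}-r_m)$$

are therefore summable.

Under truncation, (2) shows that the linear term has conditional mean $\tau_m\mathcal AV(r_m)$. Until the first exit from any given strip, its conditional variance is $O(\gamma_m^2)$. Almost every path stays in some strip, so the martingale convergence theorem shows that

$$\sum_m\big(V(r_{m+1})-V(r_m)-\tau_m\mathcal AV(r_m)\big)$$

converges. Since $V(r_m)$ is bounded, the second claim follows.

Under discounting, $F_m$ also involves the vector $\ell_m=L_{i_{t_m-1}i^*}(\theta_{m-1})$ from the preceding cycle. Its mean given the history at time $t_{m-1}$ is $\bar\ell(\theta_{m-1})$, where

$$\bar\ell(\theta)=E_\theta[T]\sum_i\pi_i(\theta)\nabla P_{ii^*}(\theta)$$

is bounded and Lipschitz. Let $\bar v(r)$ be the mean of $\tilde v_{t_m}$ when $r_m=r$. It is a discounted value of the chain killed on returning to $i^*$, so it is bounded and Lipschitz on strips. The conditional mean of the linear term now differs from $\tau_m\mathcal AV(r_m)$ by

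$$\gamma_m\bar v(r_m)\,\nabla_\theta V(r_m)\cdot\big(\ell_m-\bar\ell(\theta_m)\big).$$

Replacing $r_m$ and $\theta_m$ here by $r_{m-1}$ and $\theta_{m-1}$ causes an error $O(\gamma_m\gamma_{m-1}T_{m-1}^2)$, which is summable. What remains is a martingale difference of size $O(\gamma_m)$ on strips. Its sum converges as before. □

**Proof of Proposition 1:** By Lemma 1, we may work on the strip $|\tilde\lambda|\le R+1$. For a smooth nondecreasing $\chi$, the test function $W=(\tilde\lambda+R+2)\chi(u)$ satisfies

$$\mathcal AW=\eta u\chi(u)+(\tilde\lambda+R+2)\chi'(u)\,\mathcal Au, \tag{10}$$

and the factor $\tilde\lambda+R+2$ lies in $[1,2R+3]$.

(a) Choose $\delta>0$ with $L\delta\le\epsilon/2$ and $\eta\delta\le\epsilon^2/4$. If $x\ge D+\epsilon$ and $|u|\le\delta$, then (5) gives $\mathcal Au\ge\epsilon^2/4$.

Take $\chi$ odd, with $\chi'>0$ on $(-\delta,\delta)$ and $\chi'=0$ elsewhere. Whenever $x\ge D+\epsilon$, (10) gives

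$$\mathcal AW\ge\eta u\chi(u)+\epsilon^2\chi'(u)/4\ge c_1$$

for some $c_1>0$, because the middle expression is continuous, positive, and tends to infinity with $|u|$. On the rest of the strip, $\mathcal AW\ge-c_2$ for some constant $c_2>0$. By Lemma 1 the time average of $\mathcal AW$ tends to zero. Hence (a) holds with $\rho=c_1/(c_1+c_2)$.

(b) We use countably many test functions, and fix a path on which Lemma 1 holds for all of them. Let $\nu$ be a limit point of $\{\nu_n\}$.

The choice $V=\tilde\lambda$ gives (A1).

Next let $\psi$ be the square of a polynomial with rational coefficients, and take $V=\int_0^u\psi$. The time average of $\psi(u)\mathcal Au$ tends to zero, so (4) gives

$$\Big|\int\psi(u)(x^2-\eta u)\,d\nu\Big|\le\int\psi(u)\,xb(u)\,d\nu.$$

By uniform approximation on the support of $\nu$, this holds for all continuous $\psi\ge0$. That is equivalent to (A2).

Finally, let $\kappa\le1$ and let $\delta>0$ be rational. Take $\chi=-1$ on $(-\infty,-u_1-\delta]$ and $\chi=0$ on $[-u_1,\infty)$, with $0\le\chi'\le2/\delta$. Where $\chi'\neq0$, the factorization of $\Delta$ gives $\Delta(u)\le L^2\delta^2$. By (5) and (10),

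$$\mathcal AW\ge\eta u\chi(u)-(2R+3)L^2\delta/2.$$

Averaging, we obtain

$$\eta u_1\,\nu\{u\le-u_1-\delta\}\le\int\eta u\chi(u)\,d\nu\le(2R+3)L^2\delta/2.$$

Letting $\delta\downarrow0$ proves (A3). □

## B Proof of Proposition 2

We first show that the functions in (2) can be prescribed freely. We then design an attracting periodic motion of the mean dynamics, and show that the algorithm follows it. Throughout, $K=1$.

**Lemma 2** *Let $f,\sigma,G$ be smooth periodic functions on $\Re$. For either algorithm there is an eleven-state process satisfying Assumptions 1–2 such that $\lambda=f$, the mean $E_\theta[T]$ is constant, and (2) holds with the given $\sigma$ and $G$. All transitions into $i^*$ are deterministic.*

**Proof:** The states are $i^*$, $d$, and $j,(j,+),(j,-)$ for $j=1,2,3$. Let $\phi_j=k\theta+2\pi j/3$, and define

$$\mu_j=\tfrac13+\tfrac16\sin\phi_j+A\cos\phi_j,\qquad p_j=\tfrac12+\tfrac14\sin\phi_j,\qquad \rho_j=H\,(\cos\phi_j-\tfrac32A).$$

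The number $k$ and the functions $A(\theta),H(\theta)$ are chosen below.

From $i^*$ the chain moves to $j$ with probability $\mu_j$. From $j$ it moves to $(j,+)$ with probability $p_j$, and otherwise to $(j,-)$. The remaining transitions are $(j,+)\to d\to i^*$ and $(j,-)\to i^*$. The reward is $f+\rho_j$ at $(j,\pm)$ and $f$ elsewhere.

The sums over $j$ of $\sin\phi_j$, $\cos\phi_j$ and $\sin\phi_j\cos\phi_j$ vanish, and those of $\sin^2\phi_j$ and $\cos^2\phi_j$ equal $3/2$. Consequently,

$$\sum_j\mu_jp_j=\tfrac9{16},\qquad \sum_j\mu_j\rho_j=0.$$

Thus $E_\theta[T]=57/16$ and $\lambda=f$. Similarly,

$$Y:=\sum_j\mu_jp_j'=-\sum_j\mu_j'p_j=\tfrac38kA,$$

$$Z:=\sum_j\mu_j'\rho_j=-\sum_j\mu_j\rho_j'=\tfrac32H\big(\tfrac k6+A'\big).$$

The reward derivatives in $F_m$ have total mean $\frac{57}{16}f'-Z$.

For truncation, take $S^*=S\setminus\{d\}$. The values of $\tilde v$ at $j$, $(j,-)$ and $(j,+)$ are $u$, $\rho_j+u$ and $\rho_j+2u$. Hence

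$$E_\theta[F_m]=\tfrac{57}{16}f'-Z+Yu.$$

For discounting, the conditional means of $\tilde v$ at these states are $u+\alpha(\rho_j+u)+\alpha^2p_ju$, $\ \rho_j+u$ and $\rho_j+(1+\alpha)u$. Hence

$$E_\theta[F_m]=\tfrac{57}{16}f'-(1-\alpha)Z+\alpha(1-\alpha)Yu.$$

In both cases, matching the coefficient of $u$ with (2) makes $A$ a fixed multiple of $G/k$. Take $k$ so large that $|A|\le1/12$ and $|A'|\le k/12$. Matching $\sigma$ then determines a smooth $H$ with bounded derivatives. The nonzero transition probabilities are at least $1/12$, and cycles of lengths 3 and 4 both occur. Assumptions 1–2 follow. □

A *loop* consists of a Lipschitz function $u(t)$ and bounded measurable functions $y(t),\sigma(t),G(t)$, all with a common period, such that $|\sigma|\le D$, $|G|\le L$, and

$$s:=y+\sigma+uG\ \text{ has a positive lower bound},\qquad \dot u=ys-\eta u,\qquad \oint u\,dt=0.$$

Here $\oint$ denotes integration over a period. The function $y$ will be the slope of $\lambda$, and $s$ the speed of $\theta$. The loop is *stable* if

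$$\oint\Big(1-\frac{uG}{s}\Big)dt>0. \tag{11}$$

**Lemma 3** *Let $\nu$ be admissible and let $h$ be continuous. There are stable loops on which the time average of $h(u,|y|)$ is arbitrarily close to $\int h\,d\nu$.*

**Proof:** *Step (1): Controls.* Let $x>0$ and $e\in[-1,1]$ satisfy $x+eb(u)\ne0$, and let $\omega$ be the sign of this number. Set

$$y=\omega x,\qquad \sigma=\omega eD,\qquad G=\omega eL\operatorname{sgn}u.$$

Then $|y|=x$, $s=|x+eb(u)|$, and

$$\dot u=x^2+exb(u)-\eta u. \tag{12}$$

Let $I=(-u_1,\infty)$ if $\kappa\le1$, and $I=\Re$ otherwise, so that $\Delta>0$ on $I$. The control $x=b(u)/2$, $e=-1$ gives $\dot u=-\Delta(u)/4<0$ on $I$. The control $x=1+\sqrt{\eta|u|}$, $e=0$ gives $\dot u\ge1$. Both have $s\ge\min\{1,D/2\}$. Within a compact subinterval of $I$, we can therefore *steer* between two points in a time bounded by a constant times their distance.

Fix $u_0>0$ with $-u_0\in I$. We can *hold* $u$ at $u_0$ with $x=\sqrt{\eta u_0}$ and $e=0$. We can hold it at $-u_0$ with $x=b(u_0)/2$ and a suitable $e\in(-1,-1/2)$. In both cases $s>0$.

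*Step (2): Reduction to finite support.* The mean of a bounded random vector is a finite convex combination of its values, and these may be taken from any event of probability one. Apply this first to $(u,E[h\mid u])$. Then apply it to $(x,x^2,h)$ under each of the selected conditional distributions. The result is a finitely supported admissible distribution with the same mean of $h$. Call its values of $u$ *levels*.

If $\kappa\le1$ and $-u_1$ is a level, then (A2) and (5) force $x=b(u)/2$ there. Move this atom to $(u,b(u)/2)$ with $u$ slightly larger. This preserves (A2), and changes the means of $u$ and $h$ by as little as we wish. All levels now lie in $I$.

*Step (3): Staying near a level.* At a level $\bar u$, (A2) provides $e\in[-1,1]$ for which the right-hand side of (12) has conditional mean zero. Perturb the finitely many values of $x$ at this level by at most $\delta_1$, so that $x>0$ and $x+eb(\bar u)\ne0$.

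Starting from $\bar u$, apply these controls in turn, each for $\delta_2$ times its conditional probability. For small $\delta_2$, the speed $s$ stays bounded away from zero. The final value of $u$ is within $O(\delta_2(\delta_1+\delta_2))$ of $\bar u$, and we steer back to $\bar u$ in a time of the same order. Call this a *round*. For small $\delta_1$ and then small $\delta_2$, the average of $(u,h)$ over a round is arbitrarily close to $(\bar u,E[h\mid\bar u])$.

*Step (4): Assembly.* Start at $u_0$. For one unit of time use

$$\sigma=0,\qquad G=-L,\qquad y=Lu+\beta,\qquad\text{where }\beta\in(0,1].$$

On this piece $s=\beta$ and $\dot u=(Lu+\beta)\beta-\eta u$. So $u$ stays in a compact subinterval of $(0,\infty)$ that does not depend on $\beta$.

Next steer to each level in turn and repeat its round many times, so that the time spent there is nearly proportional to its probability. Finally steer to $-u_0$ and back to $u_0$, holding at one of these two values just long enough to make $\oint u\,dt=0$.

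This is a loop, and $(u,|y|)$ stays in a compact set that is independent of the small parameters and of the number of rounds. The first piece and the steering between levels take a bounded time, which is negligible when there are many rounds. By (A1), the average of $u$ before holding is arbitrarily small, so holding also takes an arbitrarily small fraction of the period. The average of $h$ is therefore as close to $\int h\,d\nu$ as we wish, uniformly in $\beta$.

Now fix all the other choices and let $\beta\downarrow0$. The first piece contributes at least $L\min u/\beta$ to (11), the minimum being over that piece. The other contributions remain bounded. The loop is thus stable for small $\beta$. □

**Proof of Proposition 2:** *Step (1): A smooth periodic orbit.* Take a loop from Lemma 3, with error less than $\delta/2$. Change variable to $\theta=\int_0^ts$. The functions of the loop become periodic in $\theta$, with period $\Theta=\oint s\,dt$.

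The function $f(\theta)=\int_0^\theta y$ is also periodic, because $\oint ys\,dt=\oint(\dot u+\eta u)\,dt=0$. Moreover, $z=f-u$ is a periodic solution of

$$\frac{dz}{d\theta}=\Phi(\theta,z):=\frac{\eta(f-z)}{f'+\sigma+(f-z)G}. \tag{13}$$

Along this solution, (11) gives

$$\int_0^\Theta\partial_z\Phi\,d\theta=-\eta\oint\Big(1-\frac{uG}s\Big)dt<0. \tag{14}$$

So the period map of (13) has derivative in $(0,1)$ at its fixed point $z(0)$.

Convolve $f,\sigma,G$ with a smooth probability kernel of small support. This preserves periodicity and the bounds (3). The denominator in (13) is linear in $(f',\sigma,G)$, and $f$ and $z$ are continuous. Hence, for all sufficiently narrow kernels, the denominator has a common positive lower bound in a fixed tube around the solution.

In this tube, $\Phi$ and its first two $z$-derivatives remain bounded, and they converge for almost every $\theta$ as the kernel shrinks. By Gronwall's inequality and dominated convergence, the period map and its derivative converge uniformly near $z(0)$. The smoothed equation therefore has a nearby periodic solution for which the left-hand side of (14) is still negative.

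From now on $f,\sigma,G,z$ denote the smooth objects, and $s(\theta)$ denotes the denominator of (13) along $z$. For a sufficiently narrow kernel, dominated convergence shows that

$$\bar h=\int_0^\Theta h(f-z,|f'|)\,\frac{d\theta}{s}\Big/\int_0^\Theta\frac{d\theta}{s}$$

is within $\delta$ of $\int h\,d\nu$. Realize $f,\sigma,G$ by Lemma 2, and start the algorithm at $(\theta,\tilde\lambda)=(0,z(0))$.

*Step (2): Convergence to the orbit.* Let $-a<0$ be the mean of $\partial_z\Phi(\theta,z(\theta))$ over $[0,\Theta]$, and put

$$W(\theta,\tilde\lambda)=\big(\tilde\lambda-z(\theta)\big)^2\exp\Big(-2\int_0^\theta\big(\partial_z\Phi(t,z(t))+a\big)dt\Big).$$

The exponential factor is periodic. Along solutions of (13), with $\tilde\lambda$ as the unknown,

$$dW/d\theta=-2aW+O(|\tilde\lambda-z(\theta)|^3).$$

The speed of $\theta$ is bounded below near the orbit. So there are $w_0,a_1>0$ such that $\mathcal AW\le-a_1W$ on $\{W\le w_0\}$.

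Let $V=\zeta(W)$, where $\zeta$ is smooth, $\zeta(0)=0$, $\zeta'>0$ on $[0,w_0)$, and $\zeta=1$ on $[w_0,\infty)$. Then $V$ has bounded second derivatives and $\mathcal AV\le0$ everywhere. On $\{V\le1/2\}$ we have $\mathcal AV\le-a_2V$ for some $a_2>0$.

Conditionally on the history at time $t_m$,

$$E[V(r_{m+1})]\le V(r_m)+\tau_m\mathcal AV(r_m)+C\gamma_m^2.$$

When $W(r_m)<w_0$, this follows from Taylor's formula and (2), since transitions into $i^*$ have $L_{ij}=0$. Otherwise it holds because $V(r_m)=1$ is the maximum of $V$ and $\mathcal AV(r_m)=0$. Thus

$$V(r_m)-\sum_{l<m}\tau_l\mathcal AV(r_l)+C\sum_{l\ge m}\gamma_l^2$$

is a nonnegative supermartingale with initial value at most $C\Gamma$.

Take $\Gamma=\delta/(2C)$. By the maximal inequality, with probability at least $1-\delta$ we have $V(r_m)\le1/2$ for all $m$. On that event, convergence of the supermartingale shows that $V(r_m)$ converges and that $\sum_m\tau_mV(r_m)<\infty$. Hence $V(r_m)\to0$, that is, $\tilde\lambda_m-z(\theta_m)\to0$.

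*Step (3): The averages.* Let $\varphi$ be smooth and $\Theta$-periodic, and let $\bar\varphi$ be its mean with respect to the normalized measure $d\theta/s$. Then

$$U(\theta)=\int_0^\theta\frac{\varphi-\bar\varphi}{s}$$

is periodic, and so is a test function. On the event of Step (2), $\mathcal AU(r_m)=\varphi(\theta_m)-\bar\varphi+o(1)$. By Lemma 1, the time average of $\varphi(\theta_m)$ tends to $\bar\varphi$.

Uniform approximation extends this to the continuous function $h(f-z,|f'|)$. Since $u_m-(f-z)(\theta_m)\to0$ and $x_m=|f'(\theta_m)|$, we conclude that $\int h\,d\nu_n\to\bar h$. □
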